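\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\bA}{{\boldsymbol A}}
\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pb}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Exact Sample Complexity of\\ Compressed Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
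\maketitle

\begin{abstract}
In compressed hypothesis testing, $k$ out of $n$ random variables follow an anomalous density $f_2$, the others follow a density $f_1$, and each measurement is a linear combination of fresh realizations. Cho, Xu and Lai showed that $O(k\log(n)/E)$ measurements identify the anomalous variables, where $E$ is the smallest pairwise Chernoff information. We determine the minimum number of measurements over all non-adaptive sensing designs, including the leading constant. For any two fixed densities with a finite moment of some positive order, and for $k=n^{\theta+o(1)}=o(n)$, this number is $(1/\Gamma_\theta+o(1))\,n\log n$. The constant $\Gamma_\theta$, which we call the \emph{mixing capacity}, is given by an optimization over a single sensing vector. It has an inner version for random time-varying measurements and an outer version for deterministic ones. Above the threshold, a sparse design with a one-pass decoder succeeds. Below it, every design and decoder fail with probability tending to one if $\theta>0$, and with probability bounded away from zero if $\theta=0$. For overlapping densities with finite variances and $\theta>0$, the threshold is smaller than the earlier bound by a factor of order at least $k$, and mixing saves at most a constant factor over separate sampling. Examples show that this factor can equal one or be arbitrarily large.
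\end{abstract}

\section{Introduction}

Monitoring tasks in sensor networks, network tomography and spectrum sensing often require finding a few random sources whose distribution differs from that of the majority. When samples are costly, one may observe sums of sources in place of individual sources. A sum carries information about several sources at once, but each source also acts as noise for the others. It is therefore not clear in advance how much mixing can save.

Xu and Lai \cite{XuLai} and Cho, Xu and Lai \cite{CXL} formulated this question as \emph{compressed hypothesis testing}. Among $n$ independent random variables, an unknown set of $k$ follow $f_2$ and the others follow $f_1$. Each measurement is a linear combination of new realizations of the variables. Their main theorems \cite[Section III]{CXL} state that
\begin{equation}\label{eq:old}
O\left(k\log(n)/E\right)
\end{equation}
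measurements suffice. Here $E$ is the minimum, over pairs of hypotheses, of the inner conditional Chernoff information for random sensing vectors, or of the outer conditional Chernoff information for deterministic ones. The proof is a union bound, and the decoder searches all $\binom nk$ hypotheses. The conclusion of \cite{XuLai} asks which mixed observations minimize the number of measurements for general distributions, and whether an efficient decoder exists. We answer both questions to first order.

Several related problems have been studied. Durgin et al.\ \cite{Durgin} gave efficient decoders for Gaussian variables and proved their consistency as the number of measurements grows. Ramesh, Murthy and Tyagi \cite{RMT} found the order of the sample complexity under Gaussian sensing matrices when the normal variables vanish. For a fixed set of hypotheses, the optimal non-adaptive error exponent is characterized in \cite{NAV}. Adaptive mixing of correlated Gaussian variables is studied in \cite{YangXing}. For separate sampling, Malloy and Nowak \cite{MalloyNowak} showed that uniform non-sequential procedures need $\log(n)/D(f_2\|f_1)$ samples per variable, and sharp thresholds are known in location models \cite{BNST,GaoStoev}. The frameworks of \cite{AAS,ScarlettCevher} treat support recovery under i.i.d.\ designs, with observations that depend only on the coefficients in the support. Sharp thresholds over all non-adaptive designs are known in group testing \cite{CGHL}. We are not aware of an earlier result of this kind for mixed observations of general random variables.

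This paper makes three contributions. First, we replace \eqref{eq:old} by exact thresholds for both random and deterministic time-varying measurements (Theorems \ref{thm:inner} and \ref{thm:outer}). The lower bounds allow arbitrary real sensing vectors, dense or sparse, and require no smoothness of the densities. Second, we approach these thresholds with sensing vectors of bounded support size and a decoder whose running time is linear in the number of measurements. Third, we use the thresholds to decide when mixing helps. For finite variances, overlapping densities and polynomially large $k$, the gain is a constant factor (Theorem \ref{thm:finite}). For Gaussian $f_1$ and $k=n^{o(1)}$, mixing does not lower the leading constant, whatever $f_2$ is (Theorem \ref{thm:gauss}).

The main work is in the lower bound. A classical tilting argument \cite{SGB} shows that, below the threshold, the expected number of ambiguous variables is polynomially large. Under a dense design these ambiguities may be strongly dependent, so this does not yet show that an error is likely. We prove that a decoder with any constant success probability would force the posterior entropy to be $O(\log^3n)$, after a change of prior and at most $n$ repeated measurements. We then show that this entropy is polynomially large. The argument draws on earlier ideas: variance bounds for information densities \cite{PolyanskiyVerdu}, the comparison of varentropy with entropy in the study of cutoff \cite{Salez}, the use of additional looks at a channel \cite{ReevesPfister}, and the telescoping argument of the pinning lemma \cite{Montanari}.

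Section \ref{sec:model} sets up the model, and Section \ref{sec:main} gives the algorithms and the two thresholds. Section \ref{sec:under} concerns undersampling, Section \ref{sec:examples} gives examples, and Section \ref{sec:optimal} studies optimal sensing vectors for Gaussian $f_1$. Section \ref{sec:conclusion} concludes. The lower bounds are proved in the Appendix.

\textbf{Notations}: We write $[n]=\{1,\dots,n\}$, and $\cJ\cup i$ and $\cJ\setminus i$ for adding and removing one index. Logarithms are natural. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $D$. Superscripts on measurements are time indices. Limits are taken as $n\to\infty$ unless stated otherwise, and $1/\infty=0$.

\section{Mathematical Models}\label{sec:model}

The anomalous set $\cK$ is uniform among the $k$-subsets of $[n]$. Given $\cK$, the variables $X_i^j$, $i\in[n]$, $j\in[m]$, are independent, with density $f_2$ if $i\in\cK$ and $f_1$ otherwise. The measurements are
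\[
Y^j=\langle\ba^j,\bX^j\rangle=\sum_{i=1}^n a_i^jX_i^j,\qquad 1\le j\le m.
\]
Following \cite{CXL}, we call them \emph{deterministic time-varying} if $\ba^1,\dots,\ba^m\in\R^n$ are fixed in advance. We call them \emph{random time-varying} if the sensing vectors are i.i.d.\ copies of a random vector $\bA$ with an arbitrary law on $\R^n$, independent of $\cK$ and of the data. A decoder knows $f_1,f_2,k$ and the sensing vectors, and outputs $\hat\cK$. Its error probability is $\Pb_{err}=\Pb(\hat\cK\ne\cK)$.

Throughout, $f_1$ and $f_2$ are fixed Lebesgue densities of two different distributions, and
\begin{equation}\label{eq:moment}
\int|x|^\alpha\,(f_1(x)+f_2(x))\,dx<\infty\quad\text{for some }\alpha>0.
\end{equation}
The parameters scale as
\begin{equation}\label{eq:scaling}
1\le k=o(n),\qquad \frac{\log k}{\log n}\to\theta\in[0,1],\qquad \frac{m}{n\log n}\to R\in[0,\infty).
\end{equation}

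For $\ba\in\R^L$ and $\cJ\subseteq[L]$, let $P_{\ba,\cJ}$ be the law of $\sum_ia_iX_i$ when exactly the variables in $\cJ$ are anomalous. For laws $P,Q$ with densities $p,q$ relative to a common measure, and $0<\lambda<1$, put
\[
\rho_\lambda(P,Q)=\int p^{1-\lambda}q^\lambda,\qquad d_\theta(\lambda)=1-\lambda+\theta\lambda .
\]
We use the following standard facts. The coefficient $\rho_\lambda$ is multiplicative over product measures. It does not decrease when $P$ and $Q$ pass through the same channel (data processing). Also, $2(1-\rho_{1/2})=\int(\sqrt p-\sqrt q)^2$. Since $1-\rho_\lambda$ and $-\log\rho_\lambda$ are nonnegative and concave in $\lambda$,
\begin{equation}\label{eq:half}
1-\rho_\lambda\le2(1-\rho_{1/2}),\qquad -\log\rho_\lambda\le-2\log\rho_{1/2}.
\end{equation}

Let $\ba\setminus\cT$ be the vector $\ba$ with its entries in $\cT$ set to zero. If $\cJ\subseteq\cT$ and $i\notin\cT$, then
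\begin{equation}\label{eq:delete}
\rho_\lambda(P_{\ba,\cJ},P_{\ba,\cJ\cup i})\ \ge\ \rho_\lambda(P_{\ba\setminus\cT,\emptyset},P_{\ba\setminus\cT,\{i\}}).
\end{equation}
Indeed, the pair on the left arises from the pair on the right by adding the independent noise $\sum_{t\in\cT}a_tX_t$.

\section{Exact Thresholds for Compressed Hypothesis Testing}\label{sec:main}

Both of our schemes use a \emph{template} that does not depend on $n$. It consists of a vector $\ba\in\R^L$, positive fractions $\nu_1,\dots,\nu_L$ with sum one, and a number $M>0$. Let $p$ and $q_s$ be the densities of $P_{\ba,\emptyset}$ and $P_{\ba,\{s\}}$. The score $h_s$ of position $s$ is $\log(q_s/p)$ clipped to $[-M,M]$. The decoder tests each variable on its own, as in separate decoding of items in group testing \cite{MalyutovMateev,SCseparate}.

\subsection{Random Time-Varying Measurements}

Algorithm \ref{alg:random} describes the scheme. Its decoder takes $O(mL+n)$ operations, counting each evaluation of a score as one operation.

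\begin{algorithm}[h]
\KwData{A template $(\ba,\nu,M)$}
\KwResult{An estimate $\hat\cK$}
Partition $[n]$ into classes $\cV_1,\dots,\cV_L$ of sizes $n_s=(1+o(1))\nu_sn$.\\
For every $j$ and $s$, draw $i(j,s)$ independently and uniformly from $\cV_s$.\\
Measure $Y^j=\sum_{s=1}^La_sX^j_{i(j,s)}$ for $1\le j\le m$.\\
For every $s$ and $i\in\cV_s$, compute $T_i=\sum_{j:\,i(j,s)=i}h_s(Y^j)$.\\
Output $\hat\cK=\{i:T_i\ge\log(n/k)\}$.
\caption{Score test with random time-varying measurements}\label{alg:random}
\end{algorithm}

\begin{definition}[Inner Mixing Capacity]
For $\theta\in[0,1]$, define
\[
\gamma^I_\theta(P,Q)=\sup_{0<\lambda<1}\frac{1-\rho_\lambda(P,Q)}{d_\theta(\lambda)},\qquad
\Gamma^I_\theta=\sup_{L\ge1}\ \sup_{\ba\in\R^L}\ \sum_{s=1}^L\gamma^I_\theta(P_{\ba,\emptyset},P_{\ba,\{s\}}).
\]
\end{definition}

Taking $L=1$ shows that $\Gamma_\theta^I\in(0,\infty]$. The quantity $\gamma^I_1$ is the Chernoff--Hellinger divergence of Abbe and Sandon \cite{AbbeSandon}.

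\begin{theorem}\label{thm:inner}
Assume \eqref{eq:moment} and \eqref{eq:scaling}, and consider random time-varying measurements.
\begin{itemize}
\item[(a)] If $R>1/\Gamma^I_\theta$, then Algorithm \ref{alg:random} with a suitable template has $\Pb_{err}\le n^{-\delta}$ for some $\delta>0$ and all large $n$.
\item[(b)] If $R<1/\Gamma^I_\theta$, then for all laws of $\bA$ and all decoders, $\Pb_{err}\to1$ when $\theta>0$, and $\liminf\Pb_{err}\ge1-R\,\Gamma^I_0>0$ when $\theta=0$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Part (b) is proved in the Appendix. For (a), write $\Phi(x)=1-x$. Choose $\ba$ with $\sum_s\gamma^I_\theta(p,q_s)>1/R$. By \eqref{eq:delete}, deleting a position does not decrease the other terms, so we may assume that every term is positive. We can then choose $\lambda_s\in(0,1)$ and a large $M$ such that, with $d_s=d_\theta(\lambda_s)$,
\[
r_s:=\rho_{\lambda_s}(p,q_s)+e^{-M\min(\lambda_s,1-\lambda_s)}<1,\qquad g:=\sum_s\frac{\Phi(r_s)}{d_s}>\frac1R .
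\]
Put $\nu_s=\Phi(r_s)/(gd_s)$ and $\kappa=Rg-1>0$. Then
\begin{equation}\label{eq:budget}
\frac m{n_s}\Phi(r_s)=(1+\kappa+o(1))\,d_s\log n .
\end{equation}
At every point, either $h_s\le\log(q_s/p)$ or $h_s=-M$. Likewise, either $h_s\ge\log(q_s/p)$ or $h_s=M$. Hence
\begin{equation}\label{eq:score}
\int p\,e^{\lambda_sh_s}\le r_s,\qquad \int q_s\,e^{-(1-\lambda_s)h_s}\le r_s .
\end{equation}

Fix $\cK$ and $i\in\cV_s$. Let $t_i=\lambda_s$ if $i\notin\cK$, and $t_i=-(1-\lambda_s)$ if $i\in\cK$. Given that a measurement contains $i$, it contains an anomalous variable other than $i$ with probability $O(k/n)=o(1)$. The scores are bounded, so \eqref{eq:budget} and \eqref{eq:score} give
\begin{equation}\label{eq:mgf}
\E e^{t_iT_i}\le\left(1-\frac{1-r_s-o(1)}{n_s}\right)^m\le n^{-(1+\kappa)d_s+o(1)} .
\end{equation}
We have $\log(n/k)=(1-\theta+o(1))\log n$. Moreover, $d_s+\lambda_s(1-\theta)=1$ and $d_s-(1-\lambda_s)(1-\theta)=\theta$. By Markov's inequality, $i$ is misclassified with probability at most
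\begin{equation}\label{eq:each}
n^{-1-\kappa d_s+o(1)}\ \text{ if }i\notin\cK,\qquad n^{-\theta-\kappa d_s+o(1)}\ \text{ if }i\in\cK .
\end{equation}
Summing over $i$ proves (a) for every $\delta<\kappa\min_sd_s$.
\end{IEEEproof}

\subsection{Deterministic Time-Varying Measurements}

A deterministic design can give all the variables in a class nearly the same number of measurements. Algorithm \ref{alg:det} does this.

\begin{algorithm}[h]
\KwData{A template $(\ba,\nu,M)$}
\KwResult{An estimate $\hat\cK$}
Form the classes $\cV_s$ as in Algorithm \ref{alg:random}.\\
For each $s$, fix a list $i(1,s),\dots,i(m,s)$ in which every element of $\cV_s$ occurs $\lfloor m/n_s\rfloor$ or $\lceil m/n_s\rceil$ times.\\
Run Steps 3--5 of Algorithm \ref{alg:random}.
\caption{Score test with deterministic time-varying measurements}\label{alg:det}
\end{algorithm}

\begin{definition}[Outer Mixing Capacity]
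For $\theta\in[0,1]$, define
\[
\gamma^O_\theta(P,Q)=\sup_{0<\lambda<1}\frac{-\log\rho_\lambda(P,Q)}{d_\theta(\lambda)},\qquad
\Gamma^O_\theta=\sup_{L\ge1}\ \sup_{\ba\in\R^L}\ \sum_{s=1}^L\gamma^O_\theta(P_{\ba,\emptyset},P_{\ba,\{s\}}).
\]
\end{definition}

Clearly $\Gamma^O_\theta\ge\Gamma^I_\theta$, and $\gamma^O_1$ is the Chernoff information. At the other end,
\begin{equation}\label{eq:KL}
\gamma^O_0(P,Q)=\gamma^I_0(P,Q)=D(Q\|P).
\end{equation}
To see this, recall that the R\'enyi divergence $-\log(\rho_\lambda)/(1-\lambda)$ increases to $D(Q\|P)$ as $\lambda\uparrow1$ \cite{vEH}. If $\rho_\lambda\to1$, then $(1-\rho_\lambda)/(1-\lambda)$ has the same limit. Otherwise all three quantities are infinite.

\begin{theorem}\label{thm:outer}
Assume \eqref{eq:moment} and \eqref{eq:scaling}, and consider deterministic time-varying measurements.
\begin{itemize}
\item[(a)] If $R>1/\Gamma^O_\theta$, then Algorithm \ref{alg:det} with a suitable template and suitable lists has $\Pb_{err}\le n^{-\delta}$ for some $\delta>0$ and all large $n$.
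\item[(b)] If $R<1/\Gamma^O_\theta$, then for all sensing vectors and all decoders, $\Pb_{err}\to1$ when $\theta>0$, and $\liminf\Pb_{err}\ge1-R\,\Gamma^O_0>0$ when $\theta=0$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Part (b) is proved in the Appendix. For (a), choose the template as before, now with $\gamma_\theta^O$ and $\Phi(x)=-\log x$. Then \eqref{eq:budget} and \eqref{eq:score} hold. Shuffle the $L$ lists independently and uniformly.

Fix $\cK$ and $i\in\cV_s$. The variable $i$ occurs in $N_i=m/n_s+O(1)=\Theta(\log n)$ measurements. Call such a measurement contaminated if it contains an anomalous variable other than $i$. In each list, the fraction of anomalous entries is at most $Ck/n$ for a constant $C$. Thus $t$ specified entries of one list are all anomalous with probability at most $(Ck/n)^t$. Put $\eta=(\log(n/k))^{-1/2}=o(1)$. The probability that more than $\eta N_i$ measurements of $i$ are contaminated is at most
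\[
L\,2^{N_i}(Ck/n)^{\eta N_i/L}=n^{-\omega(1)} .
\]
Given any lists outside this event, the measurements are independent, and
\[
\E e^{t_iT_i}\le r_s^{N_i}\,(e^M/r_s)^{\eta N_i}=n^{-(1+\kappa)d_s+o(1)} .
\]
This is the bound in \eqref{eq:mgf}, so \eqref{eq:each} and the union bound apply. Averaging over $\cK$ shows that some fixed choice of lists has the claimed error probability.
\end{IEEEproof}

Every randomized non-adaptive design is a mixture of deterministic ones, so Theorem \ref{thm:outer}(b) applies to it. The two proofs of (a) hold for each fixed $\cK$ as long as the design is kept random. Hence the thresholds are the same for the worst-case error probability of randomized designs.

Both theorems also hold, with the same proofs, when the sensing vectors may have at most $L$ nonzero entries and the capacities are restricted to that $L$. In particular, deterministic separate sampling has threshold $n\log(n)/\gamma^O_\theta(f_1,f_2)$. When $\Gamma_\theta^O$ is finite, the gain from mixing is therefore exactly $\Gamma^O_\theta/\gamma^O_\theta(f_1,f_2)$.

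\section{Limits on Undersampling}\label{sec:under}

One motivation for mixing in \cite{CXL} is to use fewer than $n$ measurements. The next theorem shows that, for fixed overlapping densities with finite variances and $\theta>0$, this is impossible for large $n$. It also compares our thresholds with \eqref{eq:old}. Recall that the outer conditional Chernoff information of two hypotheses $\cK,\cK'$ is $\sup_\lambda\E[-\log\rho_\lambda(P_{\bA,\cK},P_{\bA,\cK'})]$, where $\bA$ follows the empirical law of the design, and that the inner one is no larger \cite{CXL}.

\begin{theorem}\label{thm:finite}
Suppose that some coupling of $X\sim f_1$ and $X'\sim f_2$ has $\E(X-X')^2<\infty$. This holds, for example, if both variances are finite or if $f_2$ is a translate of $f_1$. Then there is $C<\infty$ such that
\begin{equation}\label{eq:hell}
\sum_{i=1}^L\big(1-\rho_{1/2}(P_{\ba,\emptyset},P_{\ba,\{i\}})\big)\le C\quad\text{for all $L$ and all }\ba\in\R^L .
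\end{equation}
For $\theta>0$, we have $\Gamma^I_\theta\le2C/\theta$. If also $\rho_*:=\int\sqrt{f_1f_2}>0$, then $\Gamma^O_\theta\le2C/(\theta\rho_*)$, and every design has $E=O(1/n)$ in \eqref{eq:old}.
\end{theorem}

Under these conditions the thresholds are of order $n\log n$, while $k\log(n)/E$ is of order at least $kn\log n$.

\begin{IEEEproof}
We first find a smooth component in any weighted sum of two normal variables. By the Lebesgue density theorem, there are $c>0$, an interval $I$ of length $\ell$, and a set $B\subseteq I$ such that $f_1\ge c$ on $B$ and $|I\setminus B|\le\ell/100$. Let $0<|b|\le1$. The interval $I/b$ contains $\lfloor1/|b|\rfloor\ge1/(2|b|)$ non-overlapping intervals of length $\ell$. At least half of these intervals $I'$ satisfy $|I'\setminus(B/b)|\le\ell/25$. For such an $I'$, let $y_{I'}$ be the sum of the centers of $I$ and $I'$. If $|y-y_{I'}|\le\ell/4$, then
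\[
(\one_{I'\cap(B/b)}*\one_B)(y)\ge\frac{3\ell}4-\frac\ell{25}-\frac\ell{100}\ge\frac\ell2 .
\]
The density $\varphi(u)=(4/\ell)\cos^2(2\pi u/\ell)$ on $[-\ell/4,\ell/4]$ has finite Fisher information $J_\varphi$. For independent $X_1,X_2\sim f_1$, the density of $X_1/b+X_2$ is at least $(c^2|b|\ell^2/8)\sum_{I'}\varphi(y-y_{I'})$. This function has mass at least $\beta:=c^2\ell^2/32$, which does not depend on $b$.

Now assume $|a_1|\ge\dots\ge|a_L|>0$, and pair the indices as $(2r-1,2r)$. When both of its variables are normal, the contribution of pair $r$ can be represented as $W_r+\xi_ra_{2r}U_r$. Here $\xi_r$ is Bernoulli$(\beta)$, $U_r\sim\varphi$ is independent of $(W_r,\xi_r)$, and different pairs are independent. Put $b_r=a_{2r}^2$ and $\Sigma=\sum_r\xi_rb_r$. Let $\Sigma_i$ be this sum with the pair containing $i$, if any, omitted.

To compare $P_{\ba,\emptyset}$ and $P_{\ba,\{i\}}$, use the given coupling in coordinate $i$. Condition on everything except the $U_r$ of the pairs that do not contain $i$. The two conditional laws differ by the translation $a_i(X-X')$. Stam's inequality \cite{Stam} says that the reciprocal of the Fisher information is superadditive over independent summands. So these laws have Fisher information at most $J_\varphi/\Sigma_i$. A translation by $z$ of a law with Fisher information $J$ has $1-\rho_{1/2}\le Jz^2/8$. Joint convexity of $1-\rho_{1/2}$ and Jensen's inequality give
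\[
1-\rho_{1/2}(P_{\ba,\emptyset},P_{\ba,\{i\}})\le C_1\E\min(1,a_i^2/\Sigma_i)\le2C_1\E\min(1,a_i^2/\Sigma),
\]
where $C_1=\max(1,J_\varphi\E(X-X')^2/8)$. The last step uses $\Sigma\le\Sigma_i+a_i^2$. For $i\in\{2r,2r+1\}$ we have $a_i^2\le b_r$, so, with $0/0=0$,
\[
\E\min(1,a_i^2/\Sigma)\le\E\frac{2b_r}{b_r+\sum_{s\ne r}\xi_sb_s}=\frac2\beta\,\E\frac{\xi_rb_r}{\Sigma}.
\]
Summing proves \eqref{eq:hell} with $C=2C_1(1+4/\beta)$.

The capacity bounds follow from \eqref{eq:half}, $d_\theta\ge\theta$, the inequality $-\log x\le(1-x)/x$, and the data processing bound $\rho_{1/2}(P_{\ba,\emptyset},P_{\ba,\{i\}})\ge\rho_*$.

Finally, fix $\cJ$ with $|\cJ|=k-1$. By \eqref{eq:delete} and \eqref{eq:hell}, the numbers $\E[1-\rho_{1/2}(P_{\bA,\cJ},P_{\bA,\cJ\cup i})]$, $i\notin\cJ$, have sum at most $C$. Let $i,i'$ index the two smallest. The triangle inequality for the Hellinger distance gives
\[
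\E[1-\rho_{1/2}(P_{\bA,\cJ\cup i},P_{\bA,\cJ\cup i'})]\le4C/(n-k+1).
\]
The coefficient $\rho_{1/2}$ here is at least $\rho_*^2$ by data processing. So \eqref{eq:half} gives $E\le8C/(\rho_*^2(n-k+1))$.
\end{IEEEproof}

\section{Examples of the Mixing Capacity}\label{sec:examples}

In the first two examples $f_1=\cN(0,1)$. Rescaling a sensing vector does not affect $\rho_\lambda$, so we may take $\|\ba\|_2=1$. Let $Q_t$ be the law of $\sqrt t\,X+\sqrt{1-t}\,Z$, where $X\sim f_2$ and $Z\sim\cN(0,1)$ are independent. Put $G_\theta(t)=\gamma^O_\theta(\cN(0,1),Q_t)$. The signs of the $a_s$ do not matter because $f_1$ is symmetric. Therefore
\begin{equation}\label{eq:G}
\Gamma^O_\theta=\sup\Big\{\sum_{s=1}^LG_\theta(t_s):\ L\ge1,\ t_s>0,\ \sum_st_s=1\Big\}.
\end{equation}

\subsection{Example 1: a change of mean}

Let $f_2=\cN(\mu,1)$. Then $-\log\rho_\lambda(f_1,Q_t)=\lambda(1-\lambda)t\mu^2/2$, and the maximum of $\lambda(1-\lambda)/d_\theta(\lambda)$, understood as a supremum when $\theta=0$, is $(1+\sqrt\theta)^{-2}$. So $G_\theta$ is linear and
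\[
\Gamma^O_\theta=\frac{\mu^2}{2(1+\sqrt\theta)^2}.
\]
This agrees with the known threshold for separate sampling \cite{BNST}. Taking $L$ equal weights and letting $L\to\infty$ shows that $\Gamma^I_\theta=\Gamma^O_\theta$.

\subsection{Example 2: a change of variance}

Let $f_2=\cN(0,\sigma^2)$. Then $Q_t=\cN(0,v)$ with $v=1+t(\sigma^2-1)$. With $u=1-\lambda$,
\begin{equation}\label{eq:psi}
-\log\rho_\lambda(\cN(0,1),\cN(0,v))=\tfrac12\big[\log(1-u+uv)-u\log v\big].
\end{equation}
The second derivative in $v$ is nonnegative for $v\le1+u^{-1/2}$, and hence on $(0,2]$. If $\sigma^2\le2$, it follows that $G_\theta(t)\le tG_\theta(1)$. Separate sampling is then optimal for every $\theta$.

For large $\sigma$ and $\theta>0$, mixing helps. Put $g_\theta(x)=\gamma^O_\theta(\cN(0,1),\cN(0,1+x))$ and $\kappa_\theta=\sup_{x>0}g_\theta(x)/x$. Since $g_\theta(x)\le g_0(x)\le x/2$, we have $\kappa_\theta\in(0,1/2]$. For $\sigma>1$ and any $x>0$, \eqref{eq:G} gives
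\[
\lfloor(\sigma^2-1)/x\rfloor\,g_\theta(x)\le\Gamma^O_\theta\le\kappa_\theta(\sigma^2-1).
\]
Hence $\Gamma^O_\theta\sim\kappa_\theta\sigma^2$ as $\sigma\to\infty$. In contrast, separate sampling has $G_\theta(1)\le\log(\sigma)/\theta$ by \eqref{eq:psi}.

For $\theta=1$ we have $g_1(x)=\frac12(z-1-\log z)$ with $z=\log(1+x)/x$. At $\sigma^2=100$, the value simulated in \cite{CXL}, separate sampling gives $g_1(99)\approx1.057$. Sums of $33$ variables give $33\,g_1(3)\approx3.862$. Mixing thus reduces the number of measurements by a factor of more than $3.6$.

\subsection{Example 3: nearly discrete random variables}

Fix $L$, and let $X=B+2^{-L}U$, where $U$ is uniform on $[0,1]$ and $B$ is an independent Bernoulli variable. Let $f_1$ and $f_2$ correspond to two different Bernoulli parameters in $(0,1)$. For $\ba=(1,2,\dots,2^{L-1})$, the binary digits of $\lfloor Y\rfloor$ are $B_1,\dots,B_L$. Each position then carries as much information as a separate sample. So $\Gamma^O_\theta\ge L\,\gamma^O_\theta(f_1,f_2)$ for every $\theta$, including $\theta=0$.

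\section{Optimal Sensing Vectors for a Gaussian Background}\label{sec:optimal}

Example 3 shows that mixing can help even when $k=1$. This cannot happen at the scale $n\log n$ when the normal variables are Gaussian.

\begin{theorem}\label{thm:gauss}
Let $f_1=\cN(0,1)$, and let $f_2$ be arbitrary.
\begin{itemize}
\item[(a)] We have $\Gamma^O_0=\Gamma^I_0=D(f_2\|f_1)$. So separate sampling attains the capacity when $k=n^{o(1)}$.
\item[(b)] For every $\theta\in[0,1]$,
\[
\sup_{L\ge1}L\,G_\theta(1/L)\ \le\ \Gamma^O_\theta\ \le\ \sup_{0<t\le1}\frac{G_\theta(t)}t\ \le\ \sup_{L\ge1}\,(L+1)\,G_\theta(1/L).
\]
So unweighted sums lose at most a factor of two. If $G_\theta(t)/t$ is maximized at $t=1/L$, the unweighted sum of $L$ variables is optimal.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
The decay of relative entropy under the Ornstein--Uhlenbeck semigroup states that $D(Q_t\|f_1)\le tD(f_2\|f_1)$ \cite[Chapter 5]{BGL}. With \eqref{eq:KL} and \eqref{eq:G}, this proves (a). The first two inequalities in (b) follow directly from \eqref{eq:G}. For $t'<t$, the channel $y\mapsto\sqrt{t'/t}\,y+\sqrt{1-t'/t}\,Z$ preserves $f_1$ and maps $Q_t$ to $Q_{t'}$. Thus $G_\theta$ is nondecreasing, and $G_\theta(t)/t\le(L+1)G_\theta(1/L)$ for $1/(L+1)<t\le1/L$.
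\end{IEEEproof}

Part (a) does not conflict with the gains for $k=1$ found in \cite{CXL}. Those gains concern the error exponent at fixed $n$, or variances that are large compared with the number of variables being mixed.

\section{Conclusion}\label{sec:conclusion}

For fixed densities and sublinear $k$, the number of non-adaptive mixed observations needed to identify the anomalous variables is $(1/\Gamma_\theta+o(1))\,n\log n$. The constant is the inner mixing capacity for i.i.d.\ sensing vectors and the outer mixing capacity for unrestricted ones. One template and a one-pass decoder come arbitrarily close to this limit.

Some cases remain open. When the capacity is infinite, our theorems show only that $o(n\log n)$ measurements suffice. When $\theta=0$, we have not shown that the error probability tends to one below the threshold. We have also not treated adaptive measurements, linear sparsity, or densities that change with $n$.

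\section{Appendix}

We prove Theorems \ref{thm:inner}(b) and \ref{thm:outer}(b) together, after three lemmas.

\subsection{Three Lemmas}

The first lemma implies that one measurement reveals only $O(\log n)$ nats, except with polynomially small probability. This is the only place where \eqref{eq:moment} is used.

\begin{lemma}\label{lem:cover}
There is a constant $b$ such that the following holds for all large $n$. For each $\ba\in\R^n$ there is a measure $\Lambda_\ba$ of mass at most $n^b$ such that every $P_{\ba,\cJ}$ is bounded above by $\Lambda_\ba$ plus a measure of mass at most $n^{-8}$.
\end{lemma}

\begin{IEEEproof}
Put $L=\lceil9\log_2n\rceil$ and $T=n^{10/\alpha}$. If $\ba$ has fewer than $L$ nonzero entries, let $\Lambda_\ba$ be the sum of $P_{\ba,\cJ}$ over the subsets $\cJ$ of its support. This has mass at most $2^L$.

Otherwise, order the indices so that $|a_1|\ge|a_2|\ge\cdots$. Choose $M$ such that $\int_{\{f>M\}}f\le1/2$ for both $f=f_1$ and $f=f_2$. Call $X_i$ regular if its own density at $X_i$ is at most $M$. Except with probability $2^{-L}+O(nT^{-\alpha})\le n^{-8}$, some $X_s$ with $s\le L$ is regular and all $|X_i|\le T$.

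Fix $s\le L$. Restricted to the event that $X_s$ is regular and $|X_i|\le T$ for all $i\ge s$, the law of $\sum_{i\ge s}a_iX_i$ has density at most
\[
u_s=\frac M{|a_s|}\one_{[-nT|a_s|,\,nT|a_s|]} .
\]
This function does not depend on $\cJ$, and its mass is $2nTM$. The independent sum $\sum_{i<s}a_iX_i$ has one law for each of the $2^{s-1}$ choices of $\cJ\cap[s-1]$. Let $\Lambda_\ba$ be the sum of the convolutions of these laws with $u_s$, over all these choices and all $s\le L$. Its mass is at most $2^{L+1}nTM$, so $b=11+10/\alpha$ works.
\end{IEEEproof}

The construction is measurable in $\ba$. Integrating over the law of $\bA$ gives the same conclusion for the pair $(\bA,\langle\bA,\bX\rangle)$.

The second lemma turns a constant success probability into a small posterior entropy.

\begin{lemma}\label{lem:entropy}
Fix $b,c,C>0$. Let $S$ have law $\pi$ on a set of at most $2^n$ elements. Let $Z=(Z^1,\dots,Z^m)$, with $m\le Cn\log n$, have independent components given $S$. Assume the following.
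\begin{itemize}
\item[(i)] For each $j$ there is a measure $\Lambda^j$ of mass at most $n^b$ such that, for every $s$, the law of $Z^j$ given $S=s$ is bounded above by $\Lambda^j$ plus a measure of mass at most $n^{-8}$.
\item[(ii)] A function $w(s,z)\in[0,1]$ satisfies $\sum_sw(s,z)\le n$ for all $z$, and $\phi(s):=\E[w(s,Z)\mid S=s]$ satisfies $\sum_s\pi(s)\phi(s)\ge c$.
\end{itemize}
Replace the prior $\pi$ by $\mu\propto\pi\phi$, keeping the law of $Z$ given $S$. Then one can append a non-random selection of at most $n$ conditionally independent copies of components of $Z$ so that the extended vector $\tilde Z$ satisfies
\[
H_\mu(S\mid\tilde Z)=O(\log^3n).
\]
The implied constant depends only on $b$, $c$ and $C$.
\end{lemma}

\begin{IEEEproof}
In this proof $S\sim\mu$. Write $H$ for the current conditional entropy, which is at most $n$ at the start. As long as $H>1$ and a new copy of some component would decrease $H$ by more than $H\log(n)/n$, append that copy. Since $n(1-\log(n)/n)^n\le1$, this stops after at most $n$ steps. If $H\le1$ at that point, we are done. Otherwise, for each of the $m'\le m+n$ components $\tilde Z^j$, a new copy $\hat Z^j$ satisfies
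\begin{equation}\label{eq:stop}
I(S;\hat Z^j\mid\tilde Z)\le H\log(n)/n .
\end{equation}

Define
\[
F=-\log\mu(S\mid\tilde Z),\qquad F_j^+=-\log\mu(S\mid\tilde Z,\hat Z^j),\qquad \Delta_j=F-F_j^+ .
\]
Then $\E F=H$, and $\E\Delta_j$ is the left side of \eqref{eq:stop}. Summing over $S$ given $(\tilde Z,\hat Z^j)$ shows that $\E e^{-\Delta_j}\le1$.

Let $F_j'$ be $F$ with $\tilde Z^j$ replaced by $\hat Z^j$. The quantity $F_j^+$ is symmetric in these two observations, so $F_j'-F_j^+$ has the same law as $\Delta_j$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM}, applied given $S$, is the first inequality in
\begin{equation}\label{eq:ES}
\E\Var(F\mid S)\le\frac12\sum_j\E(F-F_j')^2\le2\sum_j\E\Delta_j^2 .
\end{equation}

We next bound $\E\Delta_j^2$. Put $B=(b+8)\log n$. For every real $x\le B$,
\[
x^2\le(B+2)(x-1+e^{-x}).
\]
For $x\le0$ this follows from $x-1+e^{-x}\ge x^2/2$. For $x\ge0$ it follows from $x-1+e^{-x}\ge x^2/(2+x)$, which is equivalent to $(2+x)e^{-x}\ge2-x$. Hence
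\[
\E[\Delta_j^2\one_{\Delta_j\le B}]\le(B+2)\,\E\Delta_j .
\]

For the upper tail, write $\Delta_j=\log(p_S(\hat Z^j)/\bar p(\hat Z^j))$. Here $p_s$ is the density of $\hat Z^j$ given $S=s$, and $\bar p$ is its density given $\tilde Z$. Take the reference measure to dominate $\Lambda^j$ as well, and let $\ell$ be the density of $\Lambda^j$. If $\Delta_j>B$, then either $p_S>2\ell$ or $\bar p<2e^{-B}\ell$ at the point $\hat Z^j$. The first event has probability at most $2\max_s\int(p_s-\ell)_+\le2n^{-8}$. Given $\tilde Z$, the second has probability at most $2e^{-B}n^b=2n^{-8}$.

On $\{\Delta_j>B\}$ we have $0<\Delta_j\le F$. Also $\Pb(F>t)\le2^ne^{-t}$, so $\E F^4=O(n^4)$. By the Cauchy--Schwarz inequality, $\E[\Delta_j^2\one_{\Delta_j>B}]=O(n^{-2})$. Combining these bounds with \eqref{eq:stop} and \eqref{eq:ES}, and using $H>1$, we get
\begin{equation}\label{eq:var}
\E\Var(F\mid S)=O(H\log^3n).
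\end{equation}

It remains to use (ii). For large $n$ and $y\in[0,1]$, we have $y\log^2y\le(y+1/n)\log^2n$. Therefore
\[
\E[w(S,Z)F^2]=\E\sum_sw(s,Z)\,\mu(s\mid\tilde Z)\log^2\mu(s\mid\tilde Z)\le2\log^2n .
\]
Put $\bar F=\E[F\mid S]$. The definition of $\mu$ gives $\E[1/\phi(S)]\le1/c$. By the Cauchy--Schwarz inequality,
\[
cH^2\le\E[\phi(S)\bar F^2]=\E[w(S,Z)\bar F^2]\le2\,\E[w(S,Z)F^2]+2\,\E\Var(F\mid S).
\]
With \eqref{eq:var}, this gives $cH^2\le4\log^2n+O(H\log^3n)$, which proves the lemma.
\end{IEEEproof}

The third lemma is a uniform form of the tilting bound of \cite{SGB}. It puts no restriction on the number of factors.

\begin{lemma}\label{lem:overlap}
Fix $\theta\in(0,1]$, $\zeta\in(0,1)$ and $r>0$. Let $P=\bigotimes_jP^j$ and $Q=\bigotimes_jQ^j$ be finite products with densities $p$ and $q$. Suppose that $\rho_{1/2}(P^j,Q^j)\ge r$ for all $j$, and that
\[
-\log\rho_\lambda(P,Q)\le(1-\zeta)\,d_\theta(\lambda)\log n\quad\text{for all }\lambda\in(0,1).
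\]
Then $\int\min(n^{1-\theta}p,q)\ge n^{-\theta+\zeta\theta/2}$ for all $n\ge n_0(\theta,\zeta,r)$.
\end{lemma}

\begin{IEEEproof}
Put $u=n^{1-\theta}$ and $\Psi(\lambda)=\log\int(up)^{1-\lambda}q^\lambda$. This function is smooth and convex on $(0,1)$. Since $d_\theta(\lambda)=\theta+(1-\lambda)(1-\theta)$, the assumption gives
\begin{equation}\label{eq:Psi}
(-\theta+\zeta\theta)\log n\le\Psi(\lambda)\le\log n .
\end{equation}
Let $\eta=\zeta\theta/32$, and let $\lambda$ minimize $\Psi$ on $[\eta,1-\eta]$. Write $\E_\lambda$ and $\Var_\lambda$ for moments under the product law with density proportional to $p^{1-\lambda}q^\lambda$. The variable $\Xi=\log(q/(up))$ has mean $\Psi'(\lambda)$ under this law.

There is a constant $C_\eta$ such that $x^\lambda\log^2x\le C_\eta(\sqrt x-1)^2$ for all $x>0$ and $\lambda\in[\eta,1-\eta]$. Also, $\rho_\lambda(P^j,Q^j)\ge r^2$ by \eqref{eq:half}. Thus
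\[
\Var_\lambda\Xi\le\frac{2C_\eta}{r^2}\sum_j\big(1-\rho_{1/2}(P^j,Q^j)\big)\le-\frac{2C_\eta}{r^2}\log\rho_{1/2}(P,Q)=O(\log n).
\]
The function $\chi(x)=\max(\lambda x,-(1-\lambda)x)$ is $1$-Lipschitz. By Jensen's inequality,
\[
\int\min(up,q)=e^{\Psi(\lambda)}\,\E_\lambda e^{-\chi(\Xi)}\ge\exp\left(\Psi(\lambda)-\chi(\Psi'(\lambda))-O(\sqrt{\log n})\right).
\]
If $\lambda$ is an interior point of $[\eta,1-\eta]$, then $\Psi'(\lambda)=0$. If $\lambda=\eta$, convexity and \eqref{eq:Psi} give
\[
0\le\Psi'(\eta)\le\frac{\Psi(1/2)-\Psi(\eta)}{1/2-\eta}\le8\log n,
\]
so $\chi(\Psi'(\lambda))\le8\eta\log n=(\zeta\theta/4)\log n$. The case $\lambda=1-\eta$ is symmetric. The lower bound in \eqref{eq:Psi} now proves the claim.
\end{IEEEproof}

\subsection{Proof of Theorems \ref{thm:inner}(b) and \ref{thm:outer}(b)}

Write $(\gamma,\Gamma)$ for $(\gamma^I_\theta,\Gamma^I_\theta)$ in the random case and for $(\gamma^O_\theta,\Gamma^O_\theta)$ in the deterministic case. The assumption $R<1/\Gamma$ implies that $\Gamma$ is finite.

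\begin{IEEEproof}[Proof for $\theta=0$]
Reveal to the decoder a uniformly chosen $(k-1)$-subset $\cJ$ of $\cK$. Condition on $\cJ$ and on the sensing vectors. The remaining anomalous index is uniform on $[n]\setminus\cJ$. By \eqref{eq:delete} and \eqref{eq:KL}, its mutual information with the measurements is at most
\[
\frac1{n-k+1}\sum_{j=1}^m\sum_{i\notin\cJ}D(P_{\ba^j,\cJ\cup i}\|P_{\ba^j,\cJ})\le\frac{m\Gamma}{n-k+1}.
\]
Fano's inequality bounds the success probability by
\[
\frac{m\Gamma/(n-k+1)+\log2}{\log(n-k+1)},
\]
which tends to $R\,\Gamma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof for $\theta>0$]
Suppose that, along a subsequence, some designs and decoders succeed with probability at least $c>0$. Fix $\epsilon>0$ with $R\,\Gamma<1-5\epsilon$. By adding unused measurements, we may assume that $m\ge n$. Throughout, $n$ is large.

\emph{Step 1: choose a set on which the success probability is stable.}
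For $\cU\subseteq[n]$, let $\phi_\cU=\Pb(\hat\cK=\cK\mid\cK\cap\cU)$. Let $e_s\in[0,1]$ be the average of $\E\phi_\cU^2$ over all sets $\cU$ of size $s$. For $i\in\cU$, orthogonality gives
\[
\E\phi_\cU^2-\E\phi_{\cU\setminus i}^2=\E(\phi_\cU-\phi_{\cU\setminus i})^2 .
\]
So $e_s$ is nondecreasing in $s$, and some integer $s\in[(1-2\epsilon)n,(1-\epsilon)n]$ has $e_s-e_{s-1}\le2/(\epsilon n)$. Hence some $\cU$ of this size satisfies
\begin{equation}\label{eq:pin}
\sum_{i\in\cU}\E(\phi_\cU-\phi_{\cU\setminus i})^2\le2/\epsilon .
\end{equation}
Fix this $\cU$. Put $S=\cK\cap\cU$ and $v=n-|\cU|$, and write $\phi_\cU=\phi(S)$. The law of $S$ is
\[
\pi(\cJ)=\binom v{k-|\cJ|}\Big/\binom nk,\qquad\cJ\subseteq\cU,\ |\cJ|\le k .
\]
For $|\cJ|<k$ and $i\in\cU\setminus\cJ$, it follows that
\begin{equation}\label{eq:odds}
\frac{\pi(\cJ)}{\pi(\cJ\cup i)}\ge\frac{v-k}k=:u_n,\qquad u_n\ge1,\qquad u_n=n^{1-\theta+o(1)} .
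\end{equation}
Below, sums over $\cJ$ run over subsets of $\cU\setminus i$ with $|\cJ|<k$. The $i$-th term in \eqref{eq:pin} equals
\[
\sum_\cJ\frac{\pi(\cJ)\pi(\cJ\cup i)}{\pi(\cJ)+\pi(\cJ\cup i)}\big(\phi(\cJ\cup i)-\phi(\cJ)\big)^2\ \ge\ \frac12\,\E_\pi\big[\one_{i\in S}\,(\phi(S)-\phi(S\setminus i))^2\big].
\]
Since $|S|\le k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:stable}
\E_\pi\sum_{i\in S}|\phi(S)-\phi(S\setminus i)|\le2\sqrt{k/\epsilon}.
\end{equation}

\emph{Step 2: the posterior entropy is small.}
Let $Z^j=\sum_{i\in\cU}a_i^jX_i^j$. In the random case, include the whole $j$-th sensing vector in $Z^j$. The $Z^j$ are independent given $S$, and Lemma \ref{lem:cover} gives condition (i) of Lemma \ref{lem:entropy}.

Given $S=\cJ$ and $Z=z$, the original data can be generated as follows. Choose $k-|\cJ|$ anomalous indices uniformly outside $\cU$, draw the variables outside $\cU$, and add their contributions to $z$. Let $w(\cJ,z)$ be the probability that the decoder is then correct. For fixed $z$, the law of the generated data depends on $\cJ$ only through $|\cJ|$, and a correct output has $\hat\cK\cap\cU=\cJ$. So the values $w(\cJ,z)$ over sets of any one size have sum at most one, and the total over all sets is at most $k+1\le n$. Also $\E[w(S,Z)\mid S]=\phi(S)$. This is condition (ii).

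Lemma \ref{lem:entropy} now gives a prior $\mu\propto\pi\phi$ and an extended observation $\tilde Z$ with
\begin{equation}\label{eq:small}
H_\mu(S\mid\tilde Z)=O(\log^3n).
\end{equation}
Note that $\mu\ge\pi\phi$. The observation $\tilde Z$ comes from a design of the same type on $\cU$. It has $m'$ measurements, where $n\le m'\le m+n$, so
\[
m'\Gamma\le(1-5\epsilon)\,n\log n .
\]
Denote its sensing vectors, restricted to $\cU$, by $\bA^1,\dots,\bA^{m'}$. They are constants in the deterministic case and i.i.d.\ in the random case. We will contradict \eqref{eq:small}.

\emph{Step 3: many variables are weakly measured.}
For $i\in\cU$ and $\cJ,\cT\subseteq\cU\setminus i$, define
\[
b_i(\cJ)=\sum_{j=1}^{m'}\E\,\gamma(P_{\bA^j,\cJ},P_{\bA^j,\cJ\cup i}),\qquad
\bar b_i(\cT)=\sum_{j=1}^{m'}\E\,\gamma(P_{\bA^j\setminus\cT,\emptyset},P_{\bA^j\setminus\cT,\{i\}}).
\]
By \eqref{eq:delete} and the definition of $\Gamma$,
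\begin{equation}\label{eq:total}
b_i(\cJ)\le\bar b_i(\cT)\ \text{ if }\cJ\subseteq\cT,\qquad\qquad\sum_{i\in\cU\setminus\cT}\bar b_i(\cT)\le m'\Gamma .
\end{equation}
Put $\tau=(1-\epsilon)\log n$, and call the pair $(\cJ,i)$ \emph{weak} if $b_i(\cJ)\le\tau$. Let $y_i$ be the probability under $\pi$, given $i\in S$, that $(S\setminus i,i)$ is not weak.

Let $N=\lceil\sqrt{n/k}\,\rceil$, so that $N\to\infty$ and $Nk/n\to0$. Draw $N$ independent uniform $(k-1)$-subsets of $[n]$. Let $\cJ_1,\dots,\cJ_N$ be their intersections with $\cU$, and let $\cT=\bigcup_t\cJ_t$. For $i\in\cU$, we have $\Pb(i\notin\cT)\ge1-Nk/n$. Given $i\notin\cT$, the sets $\cJ_t$ are independent, and each has the law of $S\setminus i$ given $i\in S$. If one of the pairs $(\cJ_t,i)$ is not weak, then $\bar b_i(\cT)>\tau$. Taking expectations in \eqref{eq:total} therefore gives
\[
m'\Gamma\ge(1-o(1))\,\tau\sum_{i\in\cU}\big(1-(1-y_i)^N\big).
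\]
Each $i$ with $y_i>N^{-1/2}$ contributes at least $1-e^{-\sqrt N}$ to the sum. So the number of such $i$ is at most
\[
(1+o(1))\,\frac{1-5\epsilon}{1-\epsilon}\,n\le(1-4\epsilon)n .
\]
Consequently, the non-random set $\cW=\{i\in\cU:y_i\le N^{-1/2}\}$ has at least $2\epsilon n$ elements.

The hypergeometric variable $|S\cap\cW|$ has mean at least $2\epsilon k$ and variance at most $k$. Since $0\le\phi\le1$ and $\E_\pi\phi(S)\ge c$, we get $\E_\pi[|S\cap\cW|\,\phi(S)]\ge2\epsilon ck-\sqrt k$. Together with \eqref{eq:stable} and the definition of $\cW$, this yields
\begin{equation}\label{eq:many}
\sum_{i\in\cW}\ \sum_{\cJ:\,(\cJ,i)\text{ weak}}\pi(\cJ\cup i)\min\big(\phi(\cJ),\phi(\cJ\cup i)\big)\ \ge\ 2\epsilon ck-\sqrt k-2\sqrt{k/\epsilon}-\frac k{\sqrt N}\ \ge\ \epsilon ck .
\end{equation}
The last step uses $k\to\infty$, which holds because $\theta>0$.

\emph{Step 4: weak pairs are hard to distinguish.}
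Let $\tilde p_\cJ$ be the density of $\tilde Z$ given $S=\cJ$, and let $(\cJ,i)$ be weak. We check the assumptions of Lemma \ref{lem:overlap} for $(\tilde p_\cJ,\tilde p_{\cJ\cup i})$ with $\zeta=\epsilon/2$.

In the deterministic case, the definition of $\gamma^O_\theta$ gives $-\log\rho_\lambda(\tilde p_\cJ,\tilde p_{\cJ\cup i})\le d_\theta(\lambda)\tau$. By data processing, each factor has $\rho_{1/2}\ge\rho_{1/2}(f_1,f_2)$. This number is positive because $\Gamma$ is finite.

In the random case, each of the $m'$ factors has coefficient
\[
\E\,\rho_\lambda(P_{\bA^1,\cJ},P_{\bA^1,\cJ\cup i})\ge1-d_\theta(\lambda)\tau/m',
\]
by the definition of $\gamma^I_\theta$. Since $\tau/m'\le\log(n)/n$, this coefficient is at least $1/2$. For the same reason, $-\log\rho_\lambda(\tilde p_\cJ,\tilde p_{\cJ\cup i})\le(1+o(1))\,d_\theta(\lambda)\tau$ uniformly in $\lambda$.

In both cases, Lemma \ref{lem:overlap} and \eqref{eq:odds} give, uniformly over weak pairs,
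\begin{equation}\label{eq:overlap}
\int\min(u_n\tilde p_\cJ,\tilde p_{\cJ\cup i})\ge n^{-\theta+\epsilon\theta/4-o(1)} .
\end{equation}

\emph{Step 5: the posterior entropy is large.}
Apply the chain rule to the indicators $\one_{i\in S}$, and then condition each term on all the other indicators. The entropy of a Bernoulli$(y)$ variable is at least $\min(y,1-y)$. Hence
\[
H_\mu(S\mid\tilde Z)\ge\sum_{i\in\cU}H_\mu(\one_{i\in S}\mid S\setminus i,\tilde Z)
\ge\sum_{i\in\cU}\sum_\cJ\int\min\big(\mu(\cJ)\tilde p_\cJ,\ \mu(\cJ\cup i)\tilde p_{\cJ\cup i}\big).
\]
By $\mu\ge\pi\phi$ and \eqref{eq:odds}, each integral is at least
\[
\pi(\cJ\cup i)\min\big(\phi(\cJ),\phi(\cJ\cup i)\big)\int\min(u_n\tilde p_\cJ,\tilde p_{\cJ\cup i}).
\]
Keep only the weak pairs with $i\in\cW$, and use \eqref{eq:many} and \eqref{eq:overlap}. We obtain
\[
H_\mu(S\mid\tilde Z)\ge\epsilon ck\,n^{-\theta+\epsilon\theta/4-o(1)}=n^{\epsilon\theta/4-o(1)} .
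\]
This contradicts \eqref{eq:small}. Therefore the success probability tends to zero.
\end{IEEEproof}

\end{document}
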